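\documentclass[11pt]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Rc}{R_{\mathrm{ctl}}}
\newcommand{\Rt}{R_{\mathrm{trk}}}
\newcommand{\rnd}[1]{\lfloor #1\rceil}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\mmse}{mmse}

\title{Backing Up an Unreliable Sensor with Minimal Communication: Control versus Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

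\begin{document}
\maketitle

\begin{abstract}
A linear plant with nondegenerate Gaussian noise is controlled from a local sensor whose observation matrix follows a finite Markov chain, so that the LQG cost may be infinite. An encoder sees the state, but neither the readings of the sensor nor its failures, and sends $R$ bits per step to the controller. For every stabilizable plant, we show that the cost can be made finite if and only if $R$ exceeds an explicit threshold. Revealing the readings and the failures to the encoder does not lower this threshold. Tracking the same plant in open loop is a different problem. If no eigenvalue lies on the unit circle and no ratio of unstable eigenvalues is a root of unity, the minimal tracking rate equals the broadcast rate of an index coding problem whose messages are the unstable modes. For such a plant and an observable sensor that is erased independently with probability $p$, control needs $\sum_\lambda\log^+(\sqrt p\,|\lambda|)$ bits and tracking needs $\sum_{\lambda:\sqrt p|\lambda|\ge1}\log|\lambda|$ bits. A plant can thus be stabilized at rates at which it cannot be tracked. Finally, we encode every matroid as a tracking problem. With a theorem of Yashfe, this shows that no algorithm decides whether the minimal tracking rate is at most a given integer.
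\end{abstract}

\section{Introduction}

A controller with a sensor of its own needs less communication than a controller without one. Sabag, Tian, Kostina and Hassibi \cite{STKH} quantified this for linear quadratic Gaussian (LQG) control. They added a link from an encoder that sees the state to a controller that sees a noisy measurement. Extending \cite{Tanaka}, they expressed the least conditional directed information compatible with a given cost as a semidefinite program. They also proved that this quantity does not decrease when the measurement is revealed to the encoder. In their examples, as the cost constraint is relaxed, the rate tends to the sum of $\log|\lambda|$ over the unstable eigenvalues that the sensor cannot observe.

We ask what the link must carry when the controller's sensor is unreliable. Random losses of measurements can make the LQG cost infinite even for an observable plant \cite{Sinopoli}, and the link is then indispensable. The encoder's ignorance also takes a new form. It does not know which parts of the state the controller is missing, or for how long they have been missing. We model the sensor by an observation matrix that follows a finite Markov chain, and the link by a noiseless bit pipe of constant rate.

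For control, Theorem~\ref{th:control} gives a necessary and sufficient condition for a finite cost. It holds for every stabilizable plant with nondegenerate Gaussian noise, including plants with Jordan blocks or resonant eigenvalues, and it settles the critical rate as well. Each subspace to which the sensor can stay blind demands its rate of volume growth, less a discount determined by the probability of staying blind. The rate must exceed the largest of these demands. The encoder's ignorance does not affect this threshold.

For tracking, where no input is applied, it does. Theorem~\ref{th:track} identifies the minimal rate with the broadcast rate of an index coding problem, under an assumption on the eigenvalues that holds for almost every plant. The discount disappears. For a scalar plant with an erased sensor, either the sensor suffices by itself or it saves no communication at all. In general, the optimal encoder has to mix the descriptions of different modes, and Theorem~\ref{th:undec} shows that comparing the tracking rate with an integer is undecidable. The classical data-rate theorem gives one threshold for estimation and control. With an unreliable sensor at the controller, the two problems separate.

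Three arguments carry the proofs. The first is a bit allocation that remains optimal while the sensor intermittently cuts the uncertainty set. Its potential function is modeled on the exterior-power functions of Eskin, Margulis and Mozes \cite{EMM}. The controller reports its sensor's state through the plant, an idea of Sahai and Mitter \cite{SM} and Matveev and Savkin \cite{MS}, and unbounded noise is handled by zooming \cite{BL,NE}. The second argument extracts a block index code from an arbitrary causal tracking code without loss of rate. The third turns an index code into a tracking code that tolerates noisy side information. It uses the checkpoint description of unstable processes from \cite{SMsource}.

Control and tracking with a reliable sensor at the decoder are studied in \cite{KH,CT,LK,LTK,LiKim}, in addition to \cite{STKH}. Two boundary cases of Theorem~\ref{th:control} are known. Without a sensor it is the data-rate theorem of Nair and Evans \cite{NE}. Without a link it is the stability criterion for intermittent Kalman filtering, developed in \cite{Sinopoli,Mo,PS,Marelli}; the role of roots of unity was found by Park and Sahai \cite{PS}. Our converse for control follows the entropy-power method of \cite{NE} and \cite{Minero}, where the latter treats a random link and no local sensor. Side information that may be absent goes back to Heegard and Berger \cite{HB}, and it appears in \cite{Khina} in tracking with delayed acknowledgments. For index coding see \cite{BBJK,Alon}; its connection with matroids is due to El Rouayheb, Sprintson and Georghiades \cite{ESG}. We know of no earlier characterization of either threshold when the decoder has both a link and an unreliable sensor whose failures are hidden from the encoder.

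Section~\ref{sec:setting} defines the two problems and Section~\ref{sec:results} states the results. Examples are in Section~\ref{sec:examples} and proofs in Section~\ref{sec:proofs}.

\section{The setting and problem definition}\label{sec:setting}

Logarithms are to base two, $|\cdot|$ is the Euclidean norm, $\sr(\cdot)$ is the spectral radius, and $\vx_{0:t}=(\vx_0,\dots,\vx_t)$. The plant and the controller's sensor are
\begin{align}\label{eq:plant}
\vx_{t+1}=A\vx_t+B\vu_t+\vw_t,\qquad \vy_t=C(\theta_t)\vx_t+\vv_t,\qquad t\ge0,
\end{align}
with $\vx_t\in\mathbb R^n$ and $\vx_0=0$. The noises $\vw_t\sim\mathcal N(0,W)$ and $\vv_t\sim\mathcal N(0,V)$ are i.i.d., with $W\succ0$ and $V\succeq0$. The sensor state $\theta_t$ is a stationary irreducible Markov chain on a finite set $\cS$. Its transition matrix is $P$, and its smallest stationary probability is $\pi_{\min}$. The three processes are independent.

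The link has rate $R\ge0$. At time $t$ it carries a string $\vf_t$ of $b_t=\lfloor R(t+1)\rfloor-\lfloor Rt\rfloor$ bits. An \emph{uninformed} encoder computes $\vf_t$ from $\vx_{0:t}$. An \emph{informed} encoder may also use $\vy_{0:t}$ and $\theta_{0:t}$. The decoder knows $(\vf_{0:t},\vy_{0:t},\theta_{0:t})$. The converses allow the two ends to share an independent random seed, and the constructions are deterministic.

In the \emph{control problem}, the decoder chooses $\vu_t$ so that
\begin{align}\label{eq:cost}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\big[|\vx_t|^2+|\vu_t|^2\big]<\infty .
\end{align}
Other positive definite cost weights give the same requirement. In the \emph{tracking problem}, $\vu_t=0$ and the decoder chooses an estimate $\hat\vx_t$ so that
\begin{align}\label{eq:track}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E|\vx_t-\hat\vx_t|^2<\infty .
\end{align}
We write $\Rt$ for the infimum of the rates at which \eqref{eq:track} can be met with an uninformed encoder.

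\section{Results}\label{sec:results}

We first describe the subspaces that the sensor can miss for a long time. We then give the thresholds for control and for tracking, and finally the undecidability result.

\subsection{Blind subspaces}

A \emph{pattern} of length $\ell$ is a list $\Lambda=(\Lambda_0,\dots,\Lambda_{\ell-1})$ of subsets of $\cS$. Let $D_j$ be the diagonal indicator matrix of $\Lambda_j$, and set
\begin{align}\label{eq:q}
q_\Lambda=\sr(D_0P\,D_1P\cdots D_{\ell-1}P)^{1/\ell}.
\end{align}
This is the exponential rate of the probability that $\theta_t$ stays in $\Lambda_{t\bmod\ell}$.

Let $\cX$ be the spectral subspace of $A$ for the eigenvalues with $|\lambda|\ge1$. Let $L$ be the least positive integer such that $\lambda^L=\mu^L$ whenever the ratio $\lambda/\mu$ of two of these eigenvalues is a root of unity. A nonzero subspace $U\subseteq\cX$ is \emph{periodic} if $A^LU=U$. Its pattern lists the sensor states that are blind to it, namely $\Lambda_j=\{s:C(s)A^jU=0\}$ for $0\le j<L$. With this pattern, put
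\begin{align}
q(U)=q_\Lambda,\qquad a(U)=\frac1L\log\big|\det(A^L|_U)\big| .
\end{align}

\subsection{The minimal rate for control}

Define
\begin{align}\label{eq:Rc}
\Rc=\max_{U\ \mathrm{periodic}}\Big\{a(U)+\frac{\dim U}{2}\log q(U)\Big\},
\end{align}
with $\log0=\max\emptyset=-\infty$. The expression in braces takes finitely many values.

\begin{theorem}[Control]\label{th:control}
In the setting of Section~\ref{sec:setting}, let $(A,B)$ be stabilizable.
\begin{enumerate}
\item If $R>\Rc$, there are an uninformed encoder and a controller with $\sup_t\E[|\vx_t|^2+|\vu_t|^2]<\infty$.
\item If $R\le\Rc$, then $\E|\vx_t|^2$ grows at least linearly in $t$ under every policy. This holds even if the encoder is informed and both ends know the whole sequence $\theta$ in advance.
\end{enumerate}
\end{theorem}

The threshold requires only finitely many eigenvalue computations. For a pattern $\Lambda$ of length $L$, let
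\[
N_\Lambda=\{z\in\cX:\ C(s)A^{j+mL}z=0\ \text{ for } 0\le j<L,\ s\in\Lambda_j,\ 0\le m<n\},
\]
and let $\lambda_{\Lambda,i}$ be the $L$-th roots of the moduli of the eigenvalues of $A^L$ on $N_\Lambda$. We show after Lemma~\ref{lem:Phi} that
\begin{align}\label{eq:finite}
\max\{\Rc,0\}=\max_\Lambda\sum_i\log^+\big(\lambda_{\Lambda,i}\sqrt{q_\Lambda}\big).
\end{align}

An informed encoder can simulate a closed loop, so the same threshold governs its tracking problem.

\begin{corollary}\label{co:informed}
With an informed encoder, \eqref{eq:track} can be met if and only if $R>\Rc$.
\end{corollary}

\subsection{The minimal rate for tracking}

\begin{assumption}\label{as}
No eigenvalue of $A$ lies on the unit circle. Among the eigenvalues outside it, listed with multiplicity, no ratio of two is a root of unity.
\end{assumption}

Under this assumption $L=1$, and $\cX$ is a direct sum of \emph{modes} $1,\dots,N$. Mode $i$ belongs to a real eigenvalue $\lambda_i$ and has dimension $d_i=1$, or to a pair $\lambda_i,\bar\lambda_i$ and has dimension $d_i=2$. Its real or complex coordinate obeys $\vx^i_{t+1}=\lambda_i\vx^i_t+\vw^i_t$. Put $a_i=d_i\log|\lambda_i|$. The periodic subspaces are the sums of modes, and we identify them with the nonempty sets $U\subseteq\{1,\dots,N\}$.

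An index coding problem on $N$ messages is a set $\cI$ of \emph{receivers} $(i,U)$ with $i\in U$. Receiver $(i,U)$ knows the messages outside $U$ and wants message $i$. An index code maps the messages to one binary string of fixed length from which every receiver recovers its message without error. Let $\ell_\cI(k)$ be the shortest such length when message $i$ has $k_i$ bits. The \emph{broadcast rate} for the sizes $a=(a_1,\dots,a_N)$ is
\begin{align}
\beta_\cI(a)=\lim_{T\to\infty}\frac1T\,\ell_\cI\big(\lceil Ta_1\rceil,\dots,\lceil Ta_N\rceil\big).
\end{align}
The limit exists by subadditivity, and $\beta_\cI(ma)=m\beta_\cI(a)$ for positive integers $m$.

\begin{theorem}[Tracking]\label{th:track}
In the setting of Section~\ref{sec:setting}, let Assumption~\ref{as} hold, and let
\begin{align}\label{eq:I}
\cI=\big\{(i,U):\ i\in U,\ |\lambda_i|^2q(U)\ge1\big\}.
\end{align}
Then $\Rt=\beta_\cI(a)$. At every rate above $\Rt$, the mean-square error can be bounded uniformly in time.
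\end{theorem}

Mode $i$ must therefore be decodable in every kind of outage that is too frequent to be ignored, and it must be decodable at its full rate $a_i$. The probabilities select the receivers and have no other role. For the same plants, \eqref{eq:Rc} reads
\[
\Rc=\max_U\sum_{i\in U}d_i\log\big(|\lambda_i|\sqrt{q(U)}\big),
\]
where the probabilities enter the rate itself.

\subsection{Undecidability of the tracking rate}

A function on the subsets of a finite set $E$ is \emph{almost entropic} if it is a limit of functions $S\mapsto H(Y^S)$, where $(Y^e)_{e\in E}$ is a random vector with finite range.

\begin{theorem}[Undecidability]\label{th:undec}
From any matroid one can compute an integer $R_0$ and a tracking problem with the following properties. The data are rational, $W=V=I$, the sequence $\theta$ is i.i.d., and Assumption~\ref{as} holds. Moreover $\Rt\ge R_0$, with equality if and only if the rank function of the matroid is almost entropic.

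Consequently, no algorithm decides, given such a problem and an integer $R_0$, whether $\Rt\le R_0$.
\end{theorem}

The last sentence uses two results from the literature. Yashfe \cite{Yashfe} proved that no algorithm decides whether an integer-valued set function is almost entropic. Such a function has to be a polymatroid. By Mat\'u\v s \cite{Matus}, an integer polymatroid is almost entropic if and only if its free expansion is, and the free expansion is a matroid that can be computed from it.

\section{Examples}\label{sec:examples}

\subsection{A sensor with independent erasures}

\begin{corollary}\label{co:erasure}
Let Assumption~\ref{as} hold. Suppose that $C(\theta_t)$ equals $0$ with probability $p\in(0,1)$ and a fixed matrix $C$ otherwise, independently over time. Let $U_0$ be the set of modes annihilated by $C$, and let $U_1=\{i:\sqrt p\,|\lambda_i|\ge1\}$. Then
\begin{align}
\max\{\Rc,0\}=\max\Big\{\sum_{i\in U_0}a_i,\ \sum_i d_i\log^+\big(\sqrt p\,|\lambda_i|\big)\Big\},\qquad \Rt=\sum_{i\in U_0\cup U_1}a_i .
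\end{align}
\end{corollary}

For a scalar plant with $C\ne0$, the control rate leaves zero continuously as $p$ passes the critical value $1/\lambda^2$, while the tracking rate jumps from $0$ to $\log|\lambda|$. The ratio of the two rates is unbounded. By Corollary~\ref{co:informed}, so is the factor that a tracking encoder gains from being informed.

The four-dimensional plant of \cite[Sec.~IV]{STKH} has the unstable eigenvalues $-1.7124$ and $1.3127$ and a stable complex pair. For any $C$ that makes it observable, the thresholds in bits per step are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
erasure probability $p$ & 0.30 & 0.35 & 0.50 & 0.60 & 0.80\\ \hline
control & 0 & 0.02 & 0.28 & 0.43 & 0.85\\
tracking, uninformed encoder & 0 & 0.78 & 0.78 & 1.17 & 1.17
\end{tabular}
\end{center}
Without a sensor, both problems need $1.17$ bits. A sensor that works $40\%$ of the time saves more than $60\%$ of the rate for control, and nothing for tracking.

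\subsection{Two sensors}

Take two real modes of different moduli, each watched by its own sensor. The sensors fail with probability $p$, independently of each other and over time. Suppose that $p|\lambda_i|^2\ge1>p^2|\lambda_i|^2$ for $i=1,2$. Then $\cI=\{(1,\{1\}),(2,\{2\})\}$ and $\Rt=\max\{a_1,a_2\}$. The encoder sends the bitwise sum of the two descriptions, whereas describing the modes separately would take $a_1+a_2$ bits. For control, $\Rc=\max\{a_1,a_2\}+\frac12\log p$.

\section{Proofs}\label{sec:proofs}

For a matrix $M$ and a $k$-dimensional subspace $U$, let $J(M,U)$ be the factor by which $M$ multiplies $k$-dimensional volume on $U$. The letter $c$ denotes positive constants that do not depend on time and may change between lines. Standard facts on entropy and types can be found in \cite{EGK}.

\subsection{Long blind runs}

\begin{lemma}\label{lem:runs}
(a) Let $F$ be an invertible matrix of order at most $n$, such that no ratio of two distinct eigenvalues is a root of unity. For each $d\ge1$, every integer power of $F$ is a polynomial in $F^d$. There is a function $e(T)=o(T)$, depending only on $n$, such that for every matrix $C$ and subspace $U$, the equation $CF^mU=0$ holds either for all $m\in\mathbb Z$ or for at most $e(T)$ values $m\in[0,T)$.

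(b) Let $\Lambda$ be a pattern of length $\ell$. The probability that $\theta_t\in\Lambda_{t\bmod\ell}$ for all $t<m\ell$ is at least $\pi_{\min}q_\Lambda^{m\ell}$. For any function $e'(T)=o(T)$ and any value of $\theta_{-1}$, the conditional probability that this inclusion holds for all but $e'(T)$ of the times $t<T$ is at most $(q_\Lambda+o(1))^T$.
\end{lemma}

\begin{proof}
(a) The map $z\mapsto z^d$ is injective on the spectrum of $F$ and has nonzero derivative there. Hermite interpolation of its local inverses writes $F$ and $F^{-1}$ as polynomials in $F^d$. Suppose that $CF^{m_0+jd}U=0$ for $0\le j<n$. By Cayley--Hamilton, $CF^{m_0}g(F^d)U=0$ for every polynomial $g$, so $CF^mU=0$ for all $m$. In the remaining case, the set of solutions contains no arithmetic progression of length $n$, and Szemer\'edi's theorem \cite{Sz} bounds its size by $o(T)$.

(b) Let $Y$ be the matrix product in \eqref{eq:q}, and $\pi$ the stationary law. The first probability is $\pi^{\mathrm T}Y^m\mathbf 1\ge\pi_{\min}\|Y^m\|_\infty\ge\pi_{\min}\sr(Y)^m$. For the second, there are $2^{o(T)}$ choices of the periods that contain an exception. Each choice leaves $o(T)$ runs of unexceptional periods, of total duration $T-o(T)$. Given the past, a run of $m$ periods has probability at most $\|Y^m\|_\infty\le c_\epsilon(q_\Lambda+\epsilon)^{m\ell}$. Multiply these bounds and let $\epsilon\to0$.
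\end{proof}

\subsection{Proof of Theorem~\ref{th:control}: converse}\label{sec:ctlconv}

Let $U$ attain the maximum in \eqref{eq:Rc}, with dimension $k$ and pattern $\Lambda$, and put $U_t=A^tU$. Choose $\omega>0$ with $W\succeq\omega I$. Split $\vw_t=\vw_t'+\vw_t''$ into independent Gaussian vectors, where $\vw_t'$ is isotropic on $U_{t+1}$ with variance $\omega$ per coordinate. Define $\xi_0=0$ and $\xi_{t+1}=A\xi_t+\vw'_t$, so that $\xi_t\in U_t$.

Condition on the whole sequence $\theta$, and let $\chi_t$ be the indicator of $\theta_t\in\Lambda_{t\bmod L}$. Let $\cF_t$ be generated by the seed, all of $\vw''$ and $\vv$, the strings $\vf_{0:t}$, and those $\xi_s$ with $s\le t$ and $\chi_s=0$. When $\chi_t=1$ we have $C(\theta_t)\xi_t=0$. By induction, $\vy_t$, $\vu_t$ and $\vx_{t+1}-\xi_{t+1}$ are therefore $\cF_t$-measurable. Also, $\vw_t'$ is independent of $(\xi_t,\cF_t)$.

Let $\mathsf N_t=2^{2h(\xi_t|\cF_{t-1})/k}/(2\pi e)$, so that $\mathsf N_1=\omega$. Conditioning on $\vf_t$ lowers differential entropy by at most $b_t$. The conditional entropy power inequality then gives
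\begin{align}
\mathsf N_{t+1}\ge\chi_t\big(J(A,U_t)2^{-b_t}\big)^{2/k}\mathsf N_t+\omega,
\quad\text{hence}\quad
\mathsf N_t\ge\omega\sum_{s=1}^{t}\prod_{j=s}^{t-1}\chi_j\big(J(A,U_j)2^{-b_j}\big)^{2/k}.
\end{align}
When $L$ divides $s$, Lemma~\ref{lem:runs}(b) bounds the expectation of the product over $\theta$ from below by
\[
c\,\big(2^{2(a(U)-R)/k}q(U)\big)^{t-s}\ge c ,
\]
where we used $R\le\Rc$. For any $\cF_{t-1}$-measurable $\tilde\vx_t$, the Gaussian maximum-entropy bound gives $\E[|\vx_t-\tilde\vx_t|^2\,|\,\theta]\ge k\mathsf N_t$. Thus
\begin{align}\label{eq:linear}
\E|\vx_t-\tilde\vx_t|^2\ge c\lfloor t/L\rfloor .
\end{align}
Take $\tilde\vx_t=0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:control}: achievability}

We first pass from periodic subspaces to all subspaces. We then build a code for the noiseless plant, and finally close the loop.

For $\vartheta\in\cS^T$, let $O_\vartheta$ be the matrix with block rows $C(\vartheta_t)A^t$, $0\le t<T$. For a $k$-dimensional subspace $U\subseteq\mathbb R^n$, put
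\begin{align}
\varphi_\vartheta(U)=J(A^T,U)^{2/k}\,\mathbf 1\{U\subseteq\ker O_\vartheta\},\qquad
\Phi_k(T)=2^{-2RT/k}\max_s\sup_{\dim U=k}\E\big[\varphi_{\theta_{0:T-1}}(U)\,\big|\,\theta_{-1}=s\big].
\end{align}
Here and below, $A^T$ is a power of $A$.

\begin{lemma}\label{lem:Phi}
If $R>\Rc$, then $\Phi_k(T)\to0$ for $1\le k\le n$.
\end{lemma}

\begin{proof}
Discarding the first $n$ steps costs a constant factor and replaces $U$ by $A^nU$. We may thus assume that $U$ lies in the range of $A^n$, where $A$ is invertible. Choose a multiple $\ell$ of $L$ such that $F=A^\ell$ satisfies the hypothesis of Lemma~\ref{lem:runs}(a) on this range. Define a pattern of length $\ell$ by
\[
\Lambda_j=\{s:\ C(s)A^jF^mU=0\text{ for all }m\}.
\]
Let $N_\Lambda\supseteq U$ consist of all vectors in the range that are annihilated by every $C(s)A^jF^m$ with $s\in\Lambda_j$. It is $F$-invariant. Let $\lambda_{\Lambda,1}\ge\lambda_{\Lambda,2}\ge\cdots$ be the $\ell$-th roots of the moduli of the eigenvalues of $F$ on it.

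By Lemma~\ref{lem:runs}(a), the event $U\subseteq\ker O_\theta$ forces $\theta_t\in\Lambda_{t\bmod\ell}$ for all but $o(T)$ times, uniformly in $U$. Its probability is therefore at most $(q_\Lambda+o(1))^T$. Gelfand's formula for the $k$-th exterior power of $F$ on $N_\Lambda$ gives $J(A^T,U)\le(\lambda_{\Lambda,1}\cdots\lambda_{\Lambda,k}+o(1))^T$. There are finitely many patterns, so it remains to show that
\begin{align}\label{eq:need}
\sum_{i\le k}\log\big(\lambda_{\Lambda,i}\sqrt{q_\Lambda}\big)<R .
\end{align}
This is clear if all terms are negative. Otherwise, let $U'$ be the spectral subspace of $F$ on $N_\Lambda$ for the eigenvalues with $\lambda_{\Lambda,i}\sqrt{q_\Lambda}\ge1$. It lies in $\cX$, where $A^L$ is a polynomial in $F$ by Lemma~\ref{lem:runs}(a). Hence $U'$ is periodic. Its pattern, repeated to length $\ell$, contains $\Lambda$ entry by entry, so $q(U')\ge q_\Lambda$. Therefore
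\begin{align}\label{eq:special}
\sum_i\log^+\big(\lambda_{\Lambda,i}\sqrt{q_\Lambda}\big)\le a(U')+\frac{\dim U'}2\log q(U')\le\Rc,
\end{align}
which implies \eqref{eq:need}.
\end{proof}

The argument for \eqref{eq:special}, applied to patterns of length $L$, gives ``$\ge$'' in \eqref{eq:finite}. The reverse inequality holds because a periodic subspace lies in the space $N_\Lambda$ of its own pattern.

\begin{lemma}[Noiseless code]\label{lem:code}
Let $R>\Rc$. There are $T$ and $c$ with the following property. Let $\tau=MT$, and fix a transmission schedule that gives each of the $M$ blocks of length $T$ between $RT-R-3$ and $RT+1$ bits. An encoder knows a vector $z$ with $|z|\le1$, and learns $\theta_t$ at time $t+1$. A decoder receives the bits, $\theta_{0:\tau-1}$, and $o=(C(\theta_t)A^tz)_{t<\tau}$. Then there is a code with
\begin{align}
|A^\tau z-Go-g|\le\varrho,\qquad \E[\varrho^2\,|\,\theta_{-1}]\le c\,4^{-M}.
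\end{align}
The matrix $G$ and the number $\varrho$ depend only on $\theta$. The vector $g$ depends on $\theta$ and the bits, and it is zero if no bits are sent.
\end{lemma}

\begin{proof}
\emph{The code.} At the start of block $j$, both ends hold an estimate of $A^{jT}z$ and a centered ellipsoid $\mathcal E$, possibly degenerate, that contains its error. Initially these are $0$ and the unit ball. Let $\sigma_1\ge\dots\ge\sigma_n$ be the semi-axes of $\mathcal E$, and put $\sigma_{n+1}=0$.

Enclose $\mathcal E$ in the box with half-widths $\sigma_i$. Each of the $b$ bits of the block halves a currently longest side and tells which half contains the error. Move the estimate to the center of the final box, whose half-widths we call $\sigma_i'$. The error is now $F\zeta$ with $|\zeta|\le1$, where the symmetric matrix $F$ has eigenvalue $\sqrt n\,\sigma_i'$ on the $i$-th axis.

Let $O=O_\vartheta$ for the sensor states $\vartheta$ of this block. At the end of the block, both ends know $OF\zeta$, and they add $F(OF)^\dagger OF\zeta$ to the estimate. This leaves the error $F\Pi_0\zeta$, where $\Pi_0$ is the orthogonal projection onto $\ker OF$. Finally, they multiply the estimate by $A^T$. The next ellipsoid $\mathcal E^+$ is the image of the unit ball under $A^TF\Pi_0$. The ellipsoids depend only on $\theta$, and the final estimate has the stated form. Let $\varrho$ be the largest semi-axis of the last ellipsoid.

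\emph{Volumes.} Put $\alpha_k=\sigma_1\cdots\sigma_k$, and define $\alpha_k^+$ likewise for $\mathcal E^+$. If $\alpha_k^+>0$, let $Z\subseteq\ker OF$ be spanned by the top $k$ right singular vectors of $A^TF\Pi_0$. Then $U=FZ\subseteq\ker O$ and
\begin{align}\label{eq:crude}
\alpha_k^+=J(A^T,U)\,J(F,Z)\le\big(\sqrt n\,\|A^T\|\big)^k\alpha_k .
\end{align}

Now suppose that $\sigma_k>0$ and $\sigma_{k+1}\le\gamma2^{-b}\sigma_k$ for some $\gamma\in(0,1)$. All the bits then go to the first $k$ axes, whose span we call $U_0$. The eigenvalues of $F$ on $U_0$ have product $\alpha'=n^{k/2}2^{-b}\alpha_k$, and each other eigenvalue is at most $\gamma$ times any of them. Apply $\wedge^kF$ to the unit $k$-vector of $Z$. The result represents $U$, has length $J(F,Z)\le\alpha'$, and lies within $\gamma\alpha'$ of the line that represents $U_0$. So either $J(F,Z)\le\sqrt\gamma\,\alpha'$ or $\mathrm{dist}(U,U_0)\le\sqrt\gamma$, where the distance is the sine of the angle between the representing lines. Consequently,
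\begin{align}\label{eq:gap}
(\alpha_k^+)^{2/k}\le n\,2^{-2b/k}\alpha_k^{2/k}\Big(\gamma^{1/k}\|A^T\|^2+\sup_{\mathrm{dist}(U,U_0)\le\sqrt\gamma}\varphi_\vartheta(U)\Big).
\end{align}

By Lemma~\ref{lem:Phi}, fix $T$ with $n4^{R+3}\Phi_k(T)\le1/(8n)$ for all $k$. The finitely many functions $\varphi_\vartheta$ are upper semicontinuous on the compact Grassmannian. Given $\epsilon>0$, every $U_1$ thus has a neighborhood on which $\varphi_\vartheta\le\varphi_\vartheta(U_1)+\epsilon$ for all $\vartheta$. Take a Lebesgue number of this cover. For small $\gamma$, every $U_0$ then has a single $U_1$ such that the supremum in \eqref{eq:gap} is at most $\varphi_\vartheta(U_1)+\epsilon$ for all $\vartheta$. Since $2^{-2b/k}\le\min\{1,4^{R+3}2^{-2RT/k}\}$, we can fix $\epsilon$ and $\gamma$ so that the gap condition implies
\begin{align}\label{eq:contract}
\E\big[(\alpha_k^+)^{2/k}\,\big|\,\text{earlier blocks}\big]\le\alpha_k^{2/k}/(4n).
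\end{align}

\emph{The potential.} For a constant $\kappa\ge1$, let $p_k=\kappa^k\alpha_k^{1/k}$ and $\bar p=\max_kp_k$. If $\bar p=0$, it stays zero, so let $\bar p>0$. Put $D=2n\|A^T\|+1$. If $p_k<\bar p/D$, then \eqref{eq:crude} gives $(p_k^+)^2\le\bar p^2/(4n)$. If $p_k\ge\bar p/D$ and $k<n$, then, with $\alpha_0=1$,
\[
\frac{\sigma_{k+1}}{\sigma_k}=\frac{\alpha_{k+1}\alpha_{k-1}}{\alpha_k^2}
\le\kappa^{-2}\,\frac{\bar p^{\,k+1}\,\bar p^{\,k-1}}{p_k^{2k}}\le\kappa^{-2}D^{2n}.
\]
Choose $\kappa$ so that the right side is at most $\gamma2^{-RT-1}$. Then the gap condition holds, as it does trivially for $k=n$, and \eqref{eq:contract} applies. In every case the conditional mean of $(p_k^+)^2$ is at most $\bar p^2/(4n)$. Summing over $k$, the mean of $\bar p^2$ shrinks by a factor of four per block. Initially $\bar p=\kappa^n$, and always $\sigma_1\le\bar p$. This proves the lemma.
\end{proof}

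\emph{The closed loop.} If $B=0$, then $A$ is stable and $\vu_t=0$ suffices. Otherwise, fix an input $\mathbf e$ with $|B\mathbf e|=1$, and label the sensor states $0,\dots,|\cS|-1$. Let $\Pi$ project orthogonally onto the orthogonal complement of the controllable subspace. Stabilizability means that $\|\Pi A^t\|\to0$. Put
\[
\epsilon=1/12,\qquad \tilde\varrho=\|A^n\|\varrho+\|\Pi A^{\tau+n}\|+\epsilon .
\]
Choose $\tau=MT$ so large that $\E[\tilde\varrho^2\,|\,\theta_{-1}]\le4\epsilon^2$ and, if $R>0$, any $\tau-1$ consecutive steps carry a bit.

Divide time into frames of length $\tau+n$, and restart the clock in each frame. Let $z$ be the state at the start of the frame. The controller holds a scale $\Delta\ge\Delta_{\min}\ge1$, where both numbers are powers of two. The first frame has $\Delta=\Delta_{\min}$. A frame runs as follows.
\begin{enumerate}
\item For $t<\tau$, the controller applies $\vu_t=\Delta(1+\theta_t/|\cS|)\mathbf e$. The encoder rounds $|\vx_{t+1}-A\vx_t|$ to the nearest number of this form. It recovers $(\Delta,\theta_t)$ whenever $|\vw_t|<\Delta/(4|\cS|)$.
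\item The bits at time $0$ are not used. The first later bit, if any, is a flag that tells whether $|z|>\Delta$. The other bits run the code of Lemma~\ref{lem:code} on $z/\Delta$. They are arbitrary if $|z|>\Delta$. The encoder always acts on its decoded values of $\Delta$ and $\theta_t$. Each block keeps at least $RT-R-3$ bits.
\item The controller subtracts the effect of its own inputs from $\vy_{0:\tau-1}$, which gives a noisy version $\tilde o$ of $(C(\theta_t)A^tz)_{t<\tau}$. It sets $\hat z=0$ if the flag is raised, and $\hat z=G\tilde o+\Delta g$ otherwise.
\item By a fixed linear rule, the last $n$ inputs cancel the effect of the first $\tau$ inputs and subtract $(I-\Pi)A^n\hat z$ from the state. Both vectors lie in the controllable subspace.
\item The next scale $\Delta^+$ is $\Gamma\Delta$ if the flag is raised, where $\Gamma$ is a large power of two. Otherwise it is the least power of two that is at least $\max\{\tilde\varrho\Delta,\Delta_{\min}\}$.
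\end{enumerate}

Let $\nu$ be the largest of the norms $|\vw_t|,|\vv_t|$ in the frame. The state at the end of the frame is
\begin{align}\label{eq:next}
z^+=\Pi A^{\tau+n}z+(I-\Pi)A^n(A^\tau z-\hat z)+O(\nu).
\end{align}
The pair $(G,g)$ ranges over a finite set, and the noise in $\tilde o$ is $O(\nu)$. Hence there is $\delta>0$ such that, if $\nu\le\delta\Delta$, the encoder decodes correctly and the total contribution of the noise to \eqref{eq:next} is at most $\epsilon\Delta$. For a constant $K\ge1$, define
\[
\Psi=\begin{cases}\Delta,&|z|\le\Delta,\\ K|z|^2/\Delta,&|z|>\Delta.\end{cases}
\]
Then $\Psi\ge\max\{\Delta,|z|,|z|^2/\Delta\}$. We claim that $\nu\le\delta\Delta$ implies
\begin{align}\label{eq:drift}
\Psi^+\le2\tilde\varrho\,\Psi+\Delta_{\min}.
\end{align}
There are three cases.
\begin{itemize}
\item If $|z|\le\Delta$, then $|z^+|\le\tilde\varrho\Delta\le\Delta^+$, so $\Psi^+=\Delta^+\le2\tilde\varrho\Delta+\Delta_{\min}$.
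\item If $|z|>\Delta$ and $R=0$, the code is linear, so $|z^+|\le\tilde\varrho|z|$. Since $\Delta^+\ge\tilde\varrho\Delta$, we get $\Psi^+\le\max\{\Delta^+,\tilde\varrho\Psi\}$.
\item If $|z|>\Delta$ and $R>0$, the flag is raised, and $|z^+|\le c_0|z|$ with $c_0=\|A^{\tau+n}\|+1$. Hence $\Psi^+\le\max\{\Gamma/K,c_0^2/\Gamma\}\Psi$. Choose $\Gamma$ and then $K$ so that this factor is at most $\epsilon$.
\end{itemize}

For arbitrary noise and arbitrary bits, we still have $\epsilon\Delta\le\Delta^+\le c\Delta$. All states and inputs of the frame are bounded by $c(\Delta+|z|+\nu)$. Therefore $\Psi^+\le\Delta^++K|z^+|^2/\Delta^+\le c_1(\Psi+\nu^2)$, where $c_1$ does not depend on $\Delta_{\min}$. The variable $\nu$ is independent of the past, so
\[
\E\big[(\Psi^+)^2\,\big|\,\text{past}\big]\le\big(32\epsilon^2+2c_1^2\,\PP(\nu>\delta\Delta_{\min})\big)\Psi^2+2\Delta_{\min}^2+2c_1^2\,\E\nu^4 .
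\]
For large $\Delta_{\min}$, the coefficient of $\Psi^2$ is at most $1/2$. Thus $\E\Psi^2$ is bounded over the frames, and so is $\E[|\vx_t|^2+|\vu_t|^2]$ over time. \hfill$\square$

\subsection{An entropy bound on the broadcast rate}

The next lemma combines the method of types with covering by translates, a device used for index codes in \cite{Alon,LE}.

\begin{lemma}\label{lem:index}
For every random vector $Q=(Q^1,\dots,Q^N)$ with finite range,
\begin{align}
\beta_\cI(a)\le\sum_i\max\{a_i,H(Q^i)\}-H(Q)+\sum_{(i,U)\in\cI}H(Q^i\,|\,Q^{U^c}).
\end{align}
\end{lemma}

\begin{proof}
Take a type class of sequences of length $T$ whose type tends to the law of $Q$. It has $2^{TH(Q)+o(T)}$ elements. Label the $i$-th components by distinct strings of $k_i=T\max\{a_i,H(Q^i)\}+o(T)$ bits, with $k_i\ge Ta_i$. This embeds the class in $\mathbb Z_2^k$, where $k=\sum_ik_i$.

Fix a receiver $(i,U)$. Each value of the components outside $U$ is compatible with at most $2^{TH(Q^i|Q^{U^c})+o(T)}$ values of component $i$. Number these values. Every element of the class now has one number for each receiver. Let $\mathcal C$ be a largest subset on which all these numbers are constant. On $\mathcal C$, and on each of its translates, the side information of every receiver determines its message.

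A family of $(k+1)\lceil2^k/|\mathcal C|\rceil$ random translates misses a given point with probability at most $e^{-k-1}$. Some such family therefore covers $\mathbb Z_2^k$. The encoder names a translate that contains the message vector, which takes $k-\log|\mathcal C|+o(T)$ bits.
\end{proof}

\subsection{Proof of Theorem~\ref{th:track}: converse}

Suppose that an uninformed encoder of rate $R$ meets \eqref{eq:track}. Since $W\succ0$, we can split $\vw_t=X_t+\vw_t''$ into independent Gaussian vectors. Here $X_t\in\cX$, and its modal coordinates $X_t^i$ are independent, nondegenerate, and real or circularly symmetric. Let $\Omega$ collect the seed and all of $\vw''$ and $\vv$, and reveal it to the decoder. From now on, $\vx_t^i$ denotes the part of mode $i$ that is driven by $X$. The rest of the state is a function of $\Omega$. Because the encoder is uninformed and the loop is open, $\theta$ is independent of $(X,\Omega,\vf)$.

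\underline{Step 1: what an outage demands.}
Fix $(i,U)\in\cI$, and put $S=U^c$ and $\gamma=|\lambda_i|^{-2}<1$. For $0\le d\le t$, let
\[
\mu_t(d)=\mmse\big(\vx_t^i\,\big|\,\vf_{0:t},\Omega,X_{<t-d},X^S_{<t}\big).
\]
This is nondecreasing in $d$, and $\mu_t(0)=0$. Let $D_t$ be the largest $d\le t$ such that $\theta_{t-d+1},\dots,\theta_t$ are all blind to $U$. Given $\theta$, the decoder's data are a function of the variables that define $\mu_t(D_t)$. Its mean-square error in mode $i$ is therefore at least $\E\mu_t(D_t)$. By Lemma~\ref{lem:runs}(b) and \eqref{eq:I}, $\PP(D_t\ge d)\ge\pi_{\min}\gamma^d$. Summation by parts gives
\[
\E\mu_t(D_t)\ge\pi_{\min}\sum_{d=1}^t\gamma^d\big(\mu_t(d)-\mu_t(d-1)\big)\ge\pi_{\min}(1-\gamma)\sum_{d=1}^t\gamma^d\mu_t(d).
\]
Pass to a subsequence of horizons $T$ along which $\varepsilon_d=\lim\frac1T\sum_{t=d}^T\gamma^d\mu_t(d)$ exists for every $d$ and every receiver. By \eqref{eq:track} and Fatou's lemma, $\sum_d\varepsilon_d<\infty$. In particular, $\varepsilon_d\to0$.

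\underline{Step 2: future side information is negligible.}
Extend $X$ to a two-sided i.i.d.\ sequence, and put $\mathbf M=(\vf_{0:T},\Omega)$. For a set $S$ of modes, define
\[
G_S(m)=\lim_T\frac1T\sum_{s\in\mathbb Z}I\big(X^S_{[s,s+m)};\mathbf M\,\big|\,X_{<s}\big).
\]
By the chain rule, the sum is at most $mI(X;\mathbf M)\le mR(T+1)$. So all these limits exist along a further subsequence, and $0\le G_S(m)\le mR$.

For $d>m$, the chain rule and the independence of the $X_t^i$ give
\begin{align*}
\delta_s&:=I\big(X_{[s,s+m)};X^S_{[s+m,s+d)}\,\big|\,\mathbf M,X_{<s},X^S_{[s,s+m)}\big)\\
&\phantom{:}=I\big(X^S_{[s+m,s+d)};\mathbf M\,\big|\,X_{<s+m}\big)-I\big(X^S_{[s+m,s+d)};\mathbf M\,\big|\,X_{<s},X^S_{[s,s+m)}\big).
\end{align*}
Summing over $s$,
\begin{align}\label{eq:defect}
0\le\lim_T\frac1T\sum_{s\in\mathbb Z}\delta_s=G_S(m)+G_S(d-m)-G_S(d).
\end{align}
Thus $G_S$ is subadditive, and $G_S(m)/m$ tends to a limit $g_S$. For fixed $m$, it follows that $\limsup_d[G_S(d)-G_S(d-m)]\ge mg_S$. Hence there are arbitrarily large $d$ for which \eqref{eq:defect} is at most $G_S(m)-mg_S+1$. This bound is $o(m)$.

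\underline{Step 3: messages.}
Fix $m$. In this step, constants do not depend on $m$. Let
\[
\eta^i_s=\vx^i_{s+m}-\lambda_i^m\vx^i_s=\sum_{l=0}^{m-1}\lambda_i^{m-1-l}X^i_{s+l}.
\]
Its $d_i$ real coordinates are independent Gaussians with standard deviation at least $c|\lambda_i|^m$. Cut each coordinate into $2^{\lfloor m\log|\lambda_i|\rfloor}$ equiprobable intervals, and let $Q_s^i$ be the resulting index. The intervals have length at least $c$. An estimate of $\eta_s^i$ with mean-square error $\epsilon$ therefore gives an estimate of $Q_s^i$ whose integer error has second moment at most $c(1+\epsilon)$. The entropy of that error is also at most $c(1+\epsilon)$.

The difference $\vx^i_{s+m}-\lambda_i^{m-d}\vx^i_{s+d}$ has bounded variance. For the receiver of Step~1 and $0\le s\le T-d$, we obtain
\[
H\big(Q_s^i\,\big|\,\mathbf M,X_{<s},X^S_{[s,s+d)}\big)\le c\big(1+|\lambda_i|^{2m}\gamma^d\mu_{s+d}(d)\big).
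\]
Removing $X^S_{[s+m,s+d)}$ from the conditioning adds at most $\delta_s$. For each receiver, choose $d$ as in Step~2, and so large that $|\lambda_i|^{2m}\varepsilon_d\le1$. Let $s$ be independent of everything else and uniform on $\{0,\dots,T-\bar d\}$, where $\bar d$ is at least $m$ and all these values of $d$. For large $T$ in the subsequence,
\begin{align}\label{eq:small}
H\big(Q_s^i\,\big|\,s,\mathbf M,X_{<s},X^{U^c}_{[s,s+m)}\big)\le o(m)\qquad\text{for all }(i,U)\in\cI .
\end{align}

\underline{Step 4: an index code.}
The block $X^i_{[s,s+m)}$ is in one-to-one correspondence with a pair $(Q_s^i,\tilde X_s^i)$ of independent variables. Here $\tilde X_s^i$ lists the relative quantile of each coordinate of $\eta_s^i$ within its interval, and the part of the block orthogonal to $\eta_s^i$. Put $Q=Q_s$ and $Z=(s,\mathbf M,X_{<s},\tilde X_s)$. Then $H(Q)\ge m\sum_ia_i-n$. Since $Q$ is independent of $(s,X_{<s},\tilde X_s)$, for large $T$,
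\[
I(Q;Z)\le I\big(X_{[s,s+m)};\mathbf M\,\big|\,s,X_{<s}\big)\le mR+1 .
\]
By \eqref{eq:small}, $H(Q^i|Q^{U^c},Z)\le o(m)$ for every receiver. Apply Lemma~\ref{lem:index}, with sizes $ma$, to the conditional law of $Q$ given $Z$, and average over $Z$. This yields
\[
m\beta_\cI(a)\le m\sum_ia_i-H(Q|Z)+o(m)\le mR+o(m).
\]
Letting $m\to\infty$ proves $R\ge\beta_\cI(a)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:track}: achievability}

Let $R>\beta_\cI(a)+2\epsilon$ with $\epsilon>0$. The stable part of the state has bounded variance. We estimate it by zero and count it as measurement noise.

\underline{Step 1: sightings.}
Divide time into windows of length $T_0$. Mode $k$ is \emph{seen} in a window with sensor states $\vartheta$ if its coordinate vanishes on $\mathcal K=\cX\cap\ker O_\vartheta$. In that case, a linear function of the readings in the window estimates the mode at the start of the window. Dividing by a power of $\lambda_k$ estimates it at any earlier time. Given $\theta$, the errors of all these estimates are centered Gaussian with uniformly bounded variance, because $|\lambda_k|>1$ and there are finitely many $\vartheta$.

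Suppose that no mode of $U$ is seen. The invariant subspace generated by $\mathcal K$ is a sum of modes, and so it contains $U$. We have $C(\vartheta_t)A^t\mathcal K=0$ for all $t<T_0$. By Lemma~\ref{lem:runs}(a), each sensor state that is not blind to $U$ thus occurs at most $e(T_0)$ times in the window. By Lemma~\ref{lem:runs}(b), this event has conditional probability at most $(q(U)+o(1))^{T_0}$. Fix $T_0$ and $\rho<1$ so that this probability is at most
\begin{align}\label{eq:unseen}
\big(\rho\,|\lambda_i|^{-2}\big)^{T_0}\qquad\text{whenever } i\in U\text{ and }(i,U)\notin\cI .
\end{align}

\underline{Step 2: the encoder.}
Let $T$ be a large multiple of $T_0$, with $|\lambda_k|^T\ge2$ for all $k$. Block $j$ consists of the times $jT,\dots,(j+1)T-1$. Rounding $\rnd{\cdot}$, floors and residues act on each real coordinate. With $K_k=2^{\lfloor T\log|\lambda_k|\rfloor}$, define
\[
Q^k_j=\rnd{\vx^k_{jT}},\qquad
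\zeta^k_j=\lambda_k^{-T}\vx^k_{jT}-\vx^k_{(j-1)T},\qquad
o^k_j=\Big\lfloor\big(Q^k_j-\rnd{\lambda_k^TQ^k_{j-1}}\big)/K_k\Big\rfloor .
\]
The \emph{digit} $Q_j^k\bmod K_k$ has at most $Ta_k$ bits. During block $j\ge1$, the encoder sends an index codeword for the $N$ digits. For large $T$, this leaves at least $b=\lfloor\epsilon T\rfloor$ bits of the block. These bits serve a first-in first-out queue. At the start of block $j$, the encoder adds to the queue the \emph{record}
\[
\big(o_j^k,\ \rnd{\zeta_j^k},\ Q_j^k\bmod9\big)_{k\le N}.
\]

Since $|o_j^k|\le2|\zeta_j^k|+6$, a prefix code for the integers writes this record in at most $\ell_j=c\,(1+\log(1+|\zeta_j|))$ bits. The constant does not depend on $T$. The vectors $\zeta_j$ are i.i.d.\ Gaussian with variance bounded uniformly in $T$. So for every $\kappa$, the moment $\E2^{\kappa\ell_j}$ is bounded by some $c_\kappa$ that does not depend on $T$.

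Consider a time $t$ in block $J\ge1$. Let $J'\le J-1$ be the number of records delivered before this block. If $J'=m<J-1$, then, looking back to the last time the queue was empty, we find $j\le m+1$ with $\ell_j+\dots+\ell_{m+1}>b(J-j)$. Choose $\kappa$ with $\kappa\epsilon\ge4\log\sr(A)+1$. For large $T$, the Chernoff bound gives
\begin{align}\label{eq:queue}
\PP(J'=m)\le\sum_{j\le m+1}\big(c_\kappa2^{-\kappa b}\big)^{J-j}\le c\,\big(4\sr(A)^{4T}\big)^{-(J-m)} .
\end{align}
We now fix $T$; constants from here on, including the last one, may depend on it. The final bound in \eqref{eq:queue} then also covers $m=J-1$.

\underline{Step 3: the decoder.}
To estimate mode $i$ at time $t$, the decoder starts afresh from the data of the blocks before $J$. Let $U_j$ be the set of modes not seen in any of the blocks $j,\dots,J-1$. Let $j^*$ be the largest $j\in[1,J-1]$ such that $i\notin U_j$ or $(i,U_j)\in\cI$. Put $j^*=0$ if there is none, and let $m=\min\{j^*,J'\}$. If $m=0$, the decoder outputs zero, as it does during block $0$. Otherwise it makes three passes.

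First, for each $k\notin U_{j^*}$, it uses the last sighting of mode $k$ to form an estimate $\tilde x^k_m$ of $\vx^k_{mT}$. Let $e_m$ be the largest absolute error of these estimates, or zero if there are none. It then runs the recursion
\[
\tilde x^k_{j-1}=\lambda_k^{-T}\tilde x^k_j-\rnd{\zeta^k_j}
\]
backward. The error at index $j$ is at most $2^{j-m}e_m+2$. The decoder guesses $Q_j^k$ to be the point nearest to $\tilde x_j^k$ that has the recorded residue modulo $9$. This guess is right when the error is at most $3$. Thus all guesses are right for $j\le m-d$, where $d=\lceil\log(1+e_m)\rceil$.

Second, it obtains the digits of mode $i$ for $1\le j\le m$. If $i\notin U_{j^*}$, it reads them from these guesses. Otherwise it runs the index decoder of receiver $(i,U_{j^*})$ with the guessed digits as side information, and outputs any digit if they are inconsistent. The result is right for $j\le m-d$.

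Third, it sets $\hat Q_0=0$ and computes
\[
\hat Q_j=\rnd{\lambda_i^T\hat Q_{j-1}}+K_io_j^i+r_j ,
\]
where $r_j\in\{0,\dots,K_i-1\}^{d_i}$ is chosen so that $\hat Q_j$ has the digit just obtained. The estimate is $\hat\vx_t^i=\lambda_i^{t-mT}\hat Q_m$.

\underline{Step 4: the error.}
We have $\hat Q_j=Q_j^i$ for $j\le m-d$. For all $j\le m$,
\[
|\hat Q_j-Q_j^i|\le|\lambda_i|^T|\hat Q_{j-1}-Q^i_{j-1}|+2K_i+2 .
\]
Hence $|\hat Q_m-Q^i_m|\le c|\lambda_i|^{Td}\le c(1+e_m)^{T\log|\lambda_i|}$, and
\[
|\vx_t^i-\hat\vx_t^i|\le|\lambda_i|^{T(J-m)}Z_m,\qquad
Z_m=c\,(1+e_m)^{T\log|\lambda_i|}+c\,\big|\lambda_i^{mT-t}\vx_t^i-\vx^i_{mT}\big| .
\]
With $e_0=0$, this also holds for $m=0$. The index $j^*$ is a function of $\theta$. For every fixed $m\le j^*$, Step~1 gives $\E[Z_m^4\,|\,\theta]\le c$. Splitting according to which index attains the minimum, and using Cauchy--Schwarz for $J'$, we get
\begin{align}\label{eq:total}
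\E|\vx_t^i-\hat\vx_t^i|^2\le c\sum_{m=0}^{J-1}|\lambda_i|^{2T(J-m)}\Big(\PP(j^*=m)+\PP(J'=m)^{1/2}\Big).
\end{align}
If $j^*=m<J-1$, then the set $U=U_{m+1}$ contains $i$, satisfies $(i,U)\notin\cI$, and has been unseen for $J-1-m$ blocks. By \eqref{eq:unseen}, $\PP(j^*=m)\le2^N(\rho|\lambda_i|^{-2})^{T(J-1-m)}$. Together with \eqref{eq:queue}, this bounds \eqref{eq:total} by two convergent geometric series, uniformly in $t$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:undec}}

\underline{The construction.}
Let the matroid have ground set $E$ and rank function $r$. We use the following modes:
\begin{itemize}
\item a mode of weight $1$ for each $e\in E$;
\item a mode $*$ of weight $2$;
\item for each $S\subseteq E$, a mode $[S]$ of weight $k_S=|S|-r(S)+2$.
\end{itemize}
Call the modes of the last two kinds \emph{heavy}. Put $\rho=2^{|E|+1}$. Give the $j$-th mode, of weight $k$, the eigenvalue $\rho^k((3+4\mathrm i)/5)^j$, realized by a rational $2\times2$ block. The number $(3+4\mathrm i)/5$ is not a root of unity, so Assumption~\ref{as} holds. The message sizes are the weights multiplied by $2\log\rho$.

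Each sensor state reads all coordinates except those in a given set of modes. For each basis $\mathcal B$, the set $(E\setminus\mathcal B)\cup\{*\}$ is missed with probability $\rho^{-2}$. For each $S\subseteq E$, the set $(E\setminus S)\cup\{[S]\}$ is missed with probability $\rho^{-4}$. With the remaining probability, nothing is missed. Since $2^{|E|}\rho^{-4}<\rho^{-2}$, the receivers in \eqref{eq:I} are the following, and the same receivers with more side information:
\begin{align}\label{eq:receivers}
\big(i,(E\setminus\mathcal B)\cup\{*\}\big)\ \text{ for every }i\text{ in that set},\qquad \big([S],(E\setminus S)\cup\{[S]\}\big).
\end{align}
Let $\beta$ be the broadcast rate when the sizes are the weights. Put $r_0=|E|-r(E)+2$ and $R_0=2r_0\log\rho$. By Theorem~\ref{th:track}, $\Rt=2\beta\log\rho$. The receivers of one basis jointly recover messages of total weight $r_0$, so $\beta\ge r_0$. We show that equality holds exactly when $r$ is almost entropic.

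\underline{Necessity.}
Let $\beta=r_0$. Take independent uniform messages $Q$, of $T$ bits per unit of weight, and an index codeword $M$ of $T(r_0+o(1))$ bits. For $S\subseteq E$, put
\[
f(S)=\frac1TH\big(Q^S\,\big|\,M,Q^{\rm heavy}\big).
\]
The almost entropic functions form a closed convex cone \cite{ZY}. So $f$ is one of them, and it suffices to show that $f\to r$.

The first receivers in \eqref{eq:receivers} give $f(E)=f(\mathcal B)\le r(E)$ for every basis. The receiver of $[S]$ gives $H(M|Q^S,Q^{\rm heavy})\le T(r_0-k_S+o(1))$. Therefore
\[
f(E)-f(S)\ge|E\setminus S|-r_0+k_S-o(1)=r(E)-r(S)-o(1).
\]
Taking $S=\emptyset$ shows that $f(E)\to r(E)$, and for general $S$ we get $f(S)\le r(S)+o(1)$. Finally, choose a basis with $|\mathcal B\cap S|=r(S)$. Then $f(S)\ge f(\mathcal B)-|\mathcal B\setminus S|=r(S)-o(1)$.

\underline{Sufficiency.}
Take a random vector whose entropy function is within a small $\epsilon$ of $r$. Draw $T$ independent copies, and compress each component by a typical-set code. For large $T$, this gives strings $Y^e$ of $\lceil T(1+2\epsilon)\rceil$ bits with $H(Y^S)=T(r(S)+O(\epsilon))$. With probability tending to one, each $Y^S$ lies in a fixed set of at most $2^{T(r(S)+2\epsilon)}$ points. Let $Y^*$ be the zero string of $2T$ bits.

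Let the $Q^{[S]}$ be uniform strings of $\lfloor T(k_S-3\epsilon)\rfloor$ bits, independent of each other and of $Y$. With independent, uniformly random maps $\phi_S$ and addition modulo two, put
\[
Q^{E\cup\{*\}}=Y^{E\cup\{*\}}+\sum_{S\subseteq E}\phi_S\big(Q^{[S]}\big).
\]
The receiver of $[S]$ can remove the other terms of the sum. It then sees the coordinates $S\cup\{*\}$ of $Y+\phi_S(Q^{[S]})$, which contain at least $T(|S|+2)$ bits. By the union bound, it recovers $Q^{[S]}$ except with probability
\[
o(1)+2^{T(k_S-3\epsilon)}\,2^{T(r(S)+2\epsilon)}\,2^{-T(|S|+2)}=o(1).
\]
Fix maps for which this holds for all $S$. By Fano's inequality, these receivers have conditional entropy $o(T)$. A receiver of the basis $\mathcal B$ knows the whole sum, so its conditional entropy is at most $H(Y^E)-H(Y^{\mathcal B})=O(\epsilon T)$. Also, $H(Q)=T(r(E)+\sum_Sk_S+O(\epsilon))$. Lemma~\ref{lem:index}, with $T$ times the weights as sizes, now gives
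\[
\beta\le|E|+2+\sum_Sk_S-r(E)-\sum_Sk_S+O(\epsilon)=r_0+O(\epsilon).
\]
Let $\epsilon\to0$. \hfill$\square$

\subsection{Proofs of Corollaries~\ref{co:informed} and~\ref{co:erasure}}

For Corollary~\ref{co:informed}, let $R>\Rc$, and run the policy of Theorem~\ref{th:control}, with $B=I$, on a simulated plant. Its state is $\vx_t+\sum_{s<t}A^{t-1-s}\vu_s$. An informed encoder can compute this state, and the decoder can compute the corresponding sensor reading. The estimate $\hat\vx_t=-\sum_{s<t}A^{t-1-s}\vu_s$ then has bounded mean-square error. If $R\le\Rc$, apply \eqref{eq:linear} with $\vu=0$ and $\tilde\vx_t=A\hat\vx_{t-1}$.

For Corollary~\ref{co:erasure}, note that $q(U)=1$ if $U\subseteq U_0$, and $q(U)=p$ otherwise. The first formula follows from \eqref{eq:Rc}. In the index problem, the messages in $U_1$ must be decodable without side information. Given those, the messages in $U_0\setminus U_1$ must be decodable from the codeword and all remaining messages. So the broadcast rate is at least $\sum_{i\in U_0\cup U_1}a_i$. No other message is wanted, and sending these messages uncoded attains the bound. \hfill$\square$

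\section{Conclusions}

We determined the rate of the link that is needed to back up a Markov sensor. For a finite LQG cost, the threshold is explicit for every stabilizable plant, and it is the same for informed and uninformed encoders. For tracking with an uninformed encoder, under Assumption~\ref{as}, the threshold is the broadcast rate of an index coding problem, and comparing it with an integer is undecidable. The difference arises because a closed loop lets the encoder learn what the sensor has missed.

These results concern the finiteness of the cost, and the constants in our schemes are far from optimal. The trade-off between rate and cost above the threshold remains open. So do tracking at exactly the rate $\Rt$, tracking without Assumption~\ref{as}, and the question of whether $\Rt$ can be approximated by an algorithm.

\begin{thebibliography}{99}

\bibitem{STKH} O.~Sabag, P.~Tian, V.~Kostina, and B.~Hassibi, ``Reducing the LQG cost with minimal communication,'' arXiv:2109.12246, 2021.

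\bibitem{Tanaka} T.~Tanaka, P.~Mohajerin Esfahani, and S.~K. Mitter, ``LQG control with minimum directed information: Semidefinite programming approach,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~1, 2018.

\bibitem{Sinopoli} B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I. Jordan, and S.~S. Sastry, ``Kalman filtering with intermittent observations,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~9, 2004.

\bibitem{EMM} A.~Eskin, G.~Margulis, and S.~Mozes, ``Upper bounds and asymptotics in a quantitative version of the Oppenheim conjecture,'' \emph{Ann. of Math.}, vol.~147, 1998.

\bibitem{SM} A.~Sahai and S.~Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~8, 2006.

\bibitem{MS} A.~S. Matveev and A.~V. Savkin, ``An analogue of Shannon information theory for detection and stabilization via noisy discrete communication channels,'' \emph{SIAM J. Control Optim.}, vol.~46, no.~4, 2007.

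\bibitem{BL} R.~W. Brockett and D.~Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, no.~7, 2000.

\bibitem{NE} G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, no.~2, 2004.

\bibitem{SMsource} A.~Sahai and S.~Mitter, ``Source coding and channel requirements for unstable processes,'' arXiv:cs/0610143, 2006.

\bibitem{KH} V.~Kostina and B.~Hassibi, ``Rate-cost tradeoffs in scalar LQG control and tracking with side information,'' in \emph{Proc. Allerton Conf.}, 2018.

\bibitem{CT} T.~C. Cuvelier and T.~Tanaka, ``Rate of prefix-free codes in LQG control systems with side information,'' arXiv:2101.09329, 2021.

\bibitem{LK} O.~Lev and A.~Khina, ``Gauss--Markov source tracking with side information: Lower bounds,'' arXiv:2004.08409, 2020.

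\bibitem{LTK} S.~Li, T.~Tanaka, and H.~Kim, ``Rate lower bounds for multi-sensor networked control and their application to decoder side information,'' arXiv:2607.04172, 2026.

\bibitem{LiKim} S.~Li and H.~Kim, ``Minimum rate for partially observable linear systems with side information: LQG plants and Gaussian-Markov sources,'' arXiv:2608.26917, 2026.

\bibitem{Mo} Y.~Mo and B.~Sinopoli, ``Kalman filtering with intermittent observations: Tail distribution and critical value,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~3, 2012.

\bibitem{PS} S.~Y. Park and A.~Sahai, ``Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling,'' in \emph{Proc. American Control Conf.}, 2011.

\bibitem{Marelli} D.~Marelli, T.~Sui, E.~Rohr, and M.~Fu, ``Stability of Kalman filtering with a random measurement equation: Application to sensor scheduling with intermittent observations,'' arXiv:1806.08098, 2018.

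\bibitem{Minero} P.~Minero, M.~Franceschetti, S.~Dey, and G.~N. Nair, ``Data rate theorem for stabilization over time-varying feedback channels,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~2, 2009.

\bibitem{HB} C.~Heegard and T.~Berger, ``Rate distortion when side information may be absent,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, no.~6, 1985.

\bibitem{Khina} A.~Khina, V.~Kostina, A.~Khisti, and B.~Hassibi, ``Tracking and control of Gauss--Markov processes over packet-drop channels with acknowledgments,'' arXiv:1702.01779, 2017.

\bibitem{BBJK} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.

\bibitem{Alon} N.~Alon, A.~Hassidim, E.~Lubetzky, U.~Stav, and A.~Weinstein, ``Broadcasting with side information,'' in \emph{Proc. IEEE FOCS}, 2008.

\bibitem{ESG} S.~El Rouayheb, A.~Sprintson, and C.~Georghiades, ``On the index coding problem and its relation to network coding and matroid theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~7, 2010.

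\bibitem{Yashfe} G.~Yashfe, ``On the recognition problem for limits of entropy polymatroids,'' arXiv preprint, 2025.

\bibitem{Matus} F.~Mat\'u\v s, ``Two constructions on limits of entropy functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~1, 2007.

\bibitem{EGK} A.~El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem{Sz} E.~Szemer\'edi, ``On sets of integers containing no $k$ elements in arithmetic progression,'' \emph{Acta Arith.}, vol.~27, 1975.

\bibitem{LE} M.~Langberg and M.~Effros, ``Network coding: Is zero error always possible?'' in \emph{Proc. Allerton Conf.}, 2011.

\bibitem{ZY} Z.~Zhang and R.~W. Yeung, ``A non-Shannon-type conditional inequality of information quantities,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~6, 1997.

\end{thebibliography}

\end{document}
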